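\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lam}{\boldsymbol{\lambda}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Fast Rates for Mixture Estimation by Stochastic Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the $O(1/N)$ bounds of Ahmadypour, Javidi and Koushanfar for learning mixture weights by stochastic mirror descent, in squared $\ell_2$ distance and in Kullback--Leibler (KL) divergence. We obtain both from one scalar Taylor expansion and a telescoping sum, with the same step sizes, constants that are no larger, and no initialization term.

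Each original proof uses a condition that its theorem does not list. We use those conditions and no others, and we show that without them the bounds fail for every estimator.

The condition in the KL case is restrictive, so we also give a short proof that avoids it. Taking the exponential of the divergence as the potential yields an explicit $O(1/N)$ bound, with different step sizes, for every nondegenerate optimum. No localization or stopping argument is needed.
\end{abstract}

\section{Introduction}

We study the online estimation of an unknown distribution $P^*$ by a mixture of $M$ known densities. Independent samples arrive one at a time, and each triggers one stochastic mirror descent (SMD) update of the weights. The error after $N$ samples is the distance from the current weights to the best ones.

The Euclidean and entropic updates for this problem were studied by Helmbold, Schapire, Singer and Warmuth~\cite{hssw97}. Ahmadypour, Javidi and Koushanfar~\cite{ajk} recently gave $O(1/N)$ bounds for the last iterate of both stochastic versions. Their Euclidean proof follows the pattern of~\cite{njls}. Their entropic proof combines the optimality condition of the proximal step, the three-point identity, and the inequalities of H\"older, Young and Pinsker. Each proof ends with its own induction.

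Related analyses rely on a comparison between the divergence and the expected progress of a step. Nedi\'c and Lee~\cite{nl} use the three-point argument and assume that the divergence is bounded by the squared distance, which excludes KL on the simplex. Mertikopoulos et al.~\cite{mbns} assume a strong stability condition for matrix exponential learning. Azizian et al.~\cite{aimm} make the comparison locally, in the much broader setting of optimistic mirror descent for variational inequalities. They confine the iterates by a maximal inequality and obtain rates conditional on that confinement, for starting points near the solution.

We prove the two bounds of~\cite{ajk} together. The error after one update is at most an explicit function of the step size, whose second derivative is a squared norm in one case and a variance in the other. Taylor's formula then gives a recursion that telescopes. This replaces all five tools of the entropic proof and both inductions. The ingredients are classical. The exact formula for the change in KL divergence is the one used for multiplicative updates in~\cite{kw,hssw98}, the variance estimate is the usual proof of Hoeffding's lemma, and telescoping with squared weights appears in~\cite{nl,gower}. For the Euclidean bound taken alone, the saving is only in the bookkeeping.

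Our second simplification concerns the comparison itself. The expected progress is bounded and KL is not, so the former cannot dominate a multiple of the latter everywhere. When the optimum is nondegenerate, it does dominate a multiple of $1-e^{-\KL}$, by the arithmetic--geometric mean inequality. This is exactly what the potential $e^{\KL}-1$ requires, so there is no need to confine the iterates. Up to a constant factor, $e^{-\KL}$ is the classical Lyapunov function of the replicator equation~\cite{hs}, and exponential potentials are standard in drift analysis~\cite{hajek}. We are not aware of an earlier use for this rate.

\textbf{Notations:} Vectors are in boldface, $\Delta_M$ is the probability simplex with $M\ge2$, its vertices are $\mathbf e_j$, and $\one$ is the all-ones vector. Logarithms are natural.

\section{Problem Statement}

Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent samples from $P^*$, and let $f_1,\dots,f_M$ be densities on the sample space. For $\m\in\Delta_M$ put $Q_{\m}=\sum_j m_jf_j$. The best weights $\m^*$ solve
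\[
\textbf{(P1)}\qquad \min_{\m\in\Delta_M}F(\m),\qquad
F(\m)=\E\log\frac{f_1(\zeta)}{Q_{\m}(\zeta)}.
\]
Thus $F$ is the cross-entropy of $Q_{\m}$, measured relative to that of $f_1$. The two assumptions of~\cite{ajk} are in force throughout.

\begin{assumption}\label{as:ratio}
The densities are positive, and $f_i(\zeta)\le G_\infty f_j(\zeta)$ for all $i,j,\zeta$.
\end{assumption}

\begin{assumption}\label{as:indep}
The densities are linearly independent under $P^*$: no nontrivial linear combination of them vanishes almost surely.
\end{assumption}

The negative stochastic gradient $\g(\m,\zeta)$ has coordinates $g_j=f_j(\zeta)/Q_{\m}(\zeta)$. It satisfies
\begin{equation}\label{eq:g}
0\le g_j\le G_\infty,\qquad \ip{\m}{\g(\m,\zeta)}=1.
\end{equation}
The Hessian of $F$ is $H(\m)=\E[\g\g^\top]$, and its strong convexity parameter is $\nu=\min_{\m\in\Delta_M}\lambda_{\min}(H(\m))$. Define the drift toward $\m^*$ and the slopes at $\m^*$ by
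\begin{align*}
d(\m)&=\E\ip{\m^*-\m}{\g(\m,\zeta)},\\
\lambda_j&=1-\E\, g_j(\m^*,\zeta).
\end{align*}

\begin{lemma}\label{lem:drift}
We have $0<\nu\le1$, every $\lambda_j$ is nonnegative, and for all $\m\in\Delta_M$,
\[
d(\m)\ge\nu\|\m-\m^*\|_2^2+\ip{\lam}{\m}.
\]
\end{lemma}

All proofs are in the Appendix.

\section{Stochastic Mirror Descent Estimators}

Fix $\m^0\in\Delta_M$ and step sizes $\gamma_0,\gamma_1,\dots$, and write $\g^t=\g(\m^t,\zeta_{t+1})$. Euclidean geometry gives the \textbf{SGD estimator}
\begin{equation}\label{eq:sgd}
\m^{t+1}=\Pi_{\Delta_M}(\m^t+\gamma_t\g^t),
\end{equation}
where $\Pi_{\Delta_M}$ is the Euclidean projection. (This is the descent step analyzed in the appendix of~\cite{ajk}; the pseudocode there has the opposite sign.)

Entropic geometry gives the \textbf{Exp-SMD estimator}
\begin{equation}\label{eq:exp}
m_j^{t+1}=\frac{m_j^t\,e^{\gamma_tg_j^t}}{\sum_i m_i^t\,e^{\gamma_tg_i^t}},
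\end{equation}
for which $\m^0$ has positive coordinates. In both cases the density estimate after $N$ samples is $Q_{\m^N}$.

\section{Main Results: Convergence Rates}

For $\gamma_t=2/(\nu(t+1))$, the two theorems of~\cite{ajk} assert
\begin{align}
\E\|\m^N-\m^*\|_2^2&\le\frac{\max\{R_{\ell_2},\,8G_\infty^2/\nu^2\}}{N+1},\label{eq:old1}\\
\E\,\KL(\m^*\|\m^N)&\le\frac{\max\{R_{\KL},\,2G_\infty^2/\nu^2\}}{N+1},\label{eq:old2}
\end{align}
for SGD and Exp-SMD respectively. Here $R_{\ell_2}=\sqrt{(1-1/M)/2}$ and $R_{\KL}=\sqrt{\log M}$. The proof of~\eqref{eq:old1} there assumes in its setup that
\begin{equation}
\E\|\g(\m,\zeta)\|_2^2\le G_\infty^2\quad\text{for all }\m\in\Delta_M.\tag{A}\label{eq:A}
\end{equation}
Step~4 of the proof of~\eqref{eq:old2} takes strong convexity relative to KL, and uses it to get $d(\m^t)\ge\nu\,\KL(\m^*\|\m^t)$. We need this only on average:
\begin{equation}
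\E\,d(\m^t)\ge\nu\,\E\,\KL(\m^*\|\m^t)\quad\text{for }0\le t<N.\tag{B}\label{eq:B}
\end{equation}

\begin{theorem}\label{thm:main}
Let $\gamma_t=2/(\nu(t+1))$ and $N\ge1$.

(i) Under~\eqref{eq:A}, the SGD estimator satisfies
\[
\E\|\m^N-\m^*\|_2^2\le\frac{4G_\infty^2}{\nu^2N}.
\]
Without~\eqref{eq:A}, the same bound holds with $M$ in place of $4$.

(ii) Under~\eqref{eq:B}, the Exp-SMD estimator satisfies
\[
\E\,\KL(\m^*\|\m^N)\le\frac{G_\infty^2}{2\nu^2N}.
\]
In this part $\nu$ may be any positive number for which~\eqref{eq:B} holds.
\end{theorem}

Since $1/N\le2/(N+1)$, these bounds imply~\eqref{eq:old1} and~\eqref{eq:old2}.

Condition~\eqref{eq:B} is a restriction on the trajectory. Its pointwise form cannot hold on the whole simplex, because $d\le G_\infty$ while $\KL(\m^*\|\cdot)$ is unbounded. Our next result replaces it by a condition on the optimum alone. Put
\[
\delta=\min_{j:\,m_j^*>0}m_j^*,\qquad
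\mu=\min\Big\{\nu\delta^2,\ \min_{j:\,m_j^*=0}\lambda_j\Big\},
\]
where an empty minimum is $+\infty$. We call $\m^*$ \emph{nondegenerate} if $\mu>0$. This is strict complementarity, and it holds whenever all optimal weights are positive.

\begin{theorem}\label{thm:global}
Suppose $\mu>0$. Let $\tau=8G_\infty^2/\mu^2$ and $\gamma_t=4/(\mu(t+\tau+1))$. Then the Exp-SMD estimator satisfies
\[
\E\,\KL(\m^*\|\m^N)\le\frac{16G_\infty^2}{\mu^2(N+\tau)}+\frac{\tau^2V_0}{(N+\tau)^2},
\]
where $V_0=e^{\KL(\m^*\|\m^0)}-1$. For uniform $\m^0$ we have $V_0\le M-1$.
\end{theorem}

This covers every instance in which $d\ge c\,\KL(\m^*\|\cdot)$ holds near $\m^*$ for some $c>0$. Indeed, if $\mu=0$, choose $j$ with $m_j^*=\lambda_j=0$. At $(1-s)\m^*+s\mathbf e_j$ the drift is $O(s^2)$, whereas the divergence is $-\log(1-s)\ge s$.

Finally, neither~\eqref{eq:A} nor~\eqref{eq:B} can simply be deleted.

\begin{proposition}\label{prop:lower}
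Let $M=2k+1\ge3$ and $N>k^2$. There are a dictionary and a finite family of targets, all with $G_\infty=3$, the same $\nu\ge1/18$, and positive optimal weights, with the following property. Every estimator $\hat\m\in\Delta_M$ based on $N$ samples satisfies, on average over the family,
\[
\E\|\hat\m-\m^*\|_2^2\ge\frac{9k}{100N},\quad
\E\,\KL(\m^*\|\hat\m)\ge\frac{k}{20\sqrt N}.
\]
\end{proposition}

Taking $k$ large contradicts~\eqref{eq:old1}, and taking $k=1$ with $N$ large contradicts~\eqref{eq:old2}. Hence both are false if read with only Assumptions~\ref{as:ratio} and~\ref{as:indep} and the Euclidean parameter $\nu$. The proposition also shows that the factor $M$ in Theorem~\ref{thm:main}(i) has the right order, and that some dependence on $\delta$ in Theorem~\ref{thm:global} is unavoidable.

\section{Conclusion and Future Work}

Both fast rates of~\cite{ajk} follow from one Taylor expansion under the conditions used there. For a nondegenerate optimum, exponentiating the divergence gives the KL rate from Euclidean strong convexity and any positive starting point. We have not determined the best dependence on $\delta$. It would also be useful to have step sizes that do not require knowledge of $\nu$ or $\mu$.

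\section{Appendix}

We first prove Lemma~\ref{lem:drift}.

\begin{proof}
The bound in~\eqref{eq:g} justifies differentiation under the expectation and makes $H$ continuous. Each $H(\m)$ is positive definite by Assumption~\ref{as:indep}, so $\nu>0$ by compactness. Also $\nu\le H(\mathbf e_1)_{11}=1$.

Let $\psi(u)=F(\m^*+u(\m-\m^*))$ on $[0,1]$. Then $\psi'(0)=\ip{\lam}{\m}$ by~\eqref{eq:g}, $\psi'(1)=d(\m)$, and $\psi''\ge\nu\|\m-\m^*\|_2^2$. Integrating $\psi''$ gives the inequality. Optimality gives $\psi'(0)\ge0$, which for $\m=\mathbf e_j$ reads $\lambda_j\ge0$.
\end{proof}

We next prove both parts of Theorem~\ref{thm:main}.

\begin{proof}
\textbf{Step 1: One update.} Consider an update from $\m$ to $\m^+$ with vector $\g$ and step size $\gamma$.

For SGD, let $D(\m)=\frac12\|\m-\m^*\|_2^2$, fix $b\in\mathbb R$, and put
\[
h(u)=\tfrac12\|\m+u(\g-b\one)-\m^*\|_2^2.
\]
Projection onto $\Delta_M$ is nonexpansive and ignores shifts along $\one$, so $D(\m^+)\le h(\gamma)$. Here $h''$ equals $c:=\|\g-b\one\|_2^2$.

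For Exp-SMD, let $D(\m)=\KL(\m^*\|\m)$. Substituting~\eqref{eq:exp} gives $D(\m^+)=h(\gamma)$, where
\begin{equation}\label{eq:h}
h(u)=D(\m)+\log\sum_jm_j\,e^{u(g_j-\ip{\m^*}{\g})}.
\end{equation}
Here $h''(u)$ is the variance of the numbers $g_j\in[0,G_\infty]$ under weights proportional to $m_je^{ug_j}$. It is therefore at most $c:=G_\infty^2/4$.

In both cases $h(0)=D(\m)$ and $h'(0)=\ip{\m-\m^*}{\g}$, so Taylor's formula gives
\[
D(\m^+)\le D(\m)-\gamma\ip{\m^*-\m}{\g}+\tfrac12c\gamma^2.
\]

\textbf{Step 2: Telescoping.} Let $a_t=\E D(\m^t)$, and let $C$ bound $\E c$ at every step. We have $\E\,d(\m^t)\ge\nu a_t$, by Lemma~\ref{lem:drift} for SGD and by~\eqref{eq:B} for Exp-SMD. As $\zeta_{t+1}$ is independent of $\m^t$,
\[
a_{t+1}\le\Big(1-\frac2{t+1}\Big)a_t+\frac{2C}{\nu^2(t+1)^2}.
\]
Since $1-2x\le(1-x)^2$ and $a_t\ge0$,
\[
(t+1)^2a_{t+1}\le t^2a_t+2C/\nu^2.
\]
Summing over $0\le t<N$ yields $a_N\le2C/(\nu^2N)$.

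For (ii), take $C=G_\infty^2/4$. For (i), the error is $2a_N$. Take $b=0$ and $C=G_\infty^2$ under~\eqref{eq:A}, and otherwise take $b=G_\infty/2$ and $C=MG_\infty^2/4$.
\end{proof}

We turn to Theorem~\ref{thm:global}, keeping $D=\KL(\m^*\|\cdot)$.

\begin{proof}
\textbf{Step 1: A global comparison.} Let $r=\|\m-\m^*\|_2/\delta$ and $s=\sum_{j:\,m_j^*=0}m_j$. We claim that
\begin{equation}\label{eq:key}
1-e^{-D(\m)}\le r^2+s\le d(\m)/\mu.
\end{equation}
The second inequality follows from Lemma~\ref{lem:drift}. For the first, we may assume $r<1$. On the support of $\m^*$ put $x_j=m_j/m_j^*$. Then $|1-x_j|\le r$, so $2-x_j>0$ and $x_j(2-x_j)\ge1-r^2$. With weights $m_j^*$, the geometric mean of the $x_j$ is $e^{-D(\m)}$, and the arithmetic mean of the $2-x_j$ is $1+s$. Hence
\begin{align*}
1-r^2&\le\prod_jx_j^{m_j^*}\prod_j(2-x_j)^{m_j^*}\\
&\le e^{-D(\m)}(1+s)\le e^{-D(\m)}+s.
\end{align*}

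\textbf{Step 2: One update.} Let $V=e^D-1$, so that~\eqref{eq:key} gives $e^Dd\ge\mu V$. Every step size satisfies $\gamma G_\infty^2\le\mu/2$. In particular $\gamma G_\infty\le1$, since $\mu\le1\le G_\infty$. Exponentiate~\eqref{eq:h} and use $e^x\le1+x+x^2$ for $|x|\le1$:
\begin{align*}
\E[V(\m^+)\mid\m]
&\le e^{D(\m)}\big(1-\gamma d(\m)+\gamma^2G_\infty^2\big)-1\\
&\le(1-\gamma\mu+\gamma^2G_\infty^2)V(\m)+\gamma^2G_\infty^2\\
&\le(1-\gamma\mu/2)V(\m)+\gamma^2G_\infty^2.
\end{align*}

\textbf{Step 3: Telescoping.} With $a_t=\E V(\m^t)$, the inequality $1-2x\le(1-x)^2$ now gives
\[
(t+\tau+1)^2a_{t+1}\le(t+\tau)^2a_t+16G_\infty^2/\mu^2.
\]
Thus $(N+\tau)^2a_N\le\tau^2V_0+16NG_\infty^2/\mu^2$, and the bound follows from $D\le V$. For uniform $\m^0$ we have $D(\m^0)\le\log M$.
\end{proof}

It remains to prove Proposition~\ref{prop:lower}, on which none of the upper bounds depends. We follow Assouad's method~\cite[Ch.~2]{tsybakov}.

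\begin{proof}
\textbf{Setup.} On $\{-1,1\}^M$ take the densities $f_j(z)=1+z_j/2$ with respect to the uniform distribution $U$. Then $G_\infty=3$, and all mixtures take values in $[1/2,3/2]$. Let $\varepsilon=1/(5\sqrt N)$. For each $i\le k$, let $(m_{2i-1}^*,m_{2i}^*)$ be either $(\varepsilon,4\varepsilon)$ or $(4\varepsilon,\varepsilon)$, and put $m_M^*=1-5k\varepsilon>0$. The targets are the resulting $2^k$ mixtures $Q_{\m^*}$.

For any of these targets, any $\m$ and any $\mathbf v$,
\[
\mathbf v^\top H(\m)\mathbf v\ge\frac29\,\E_U\Big(\sum_jv_jf_j\Big)^2\ge\frac{\|\mathbf v\|_2^2}{18}.
\]
So Assumption~\ref{as:indep} holds and $\nu\ge1/18$. The targets differ by coordinate permutations, which only permute the dictionary, so they share the same $\nu$.

\textbf{Step 1: Neighboring targets.} If $P$ and $P'$ differ only in pair $i$, their densities differ by $\pm\frac32\varepsilon(z_{2i-1}-z_{2i})$. Hence $\KL(P\|P')\le\chi^2(P\|P')\le9\varepsilon^2$. By Pinsker's inequality $\mathrm{TV}\le\sqrt{\KL/2}$, the two laws of the $N$ samples are at total variation distance at most $\sqrt{9/50}<1/2$.

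\textbf{Step 2: Summing over pairs.} For $\alpha\in\{1,\frac12\}$, consider the loss $L_\alpha=\sum_j(\hat m_j^\alpha-(m_j^*)^\alpha)^2$. Let $\ell$ and $\ell'$ be the contributions of pair $i$ for the targets $P$ and $P'$. For every value of $\hat\m$,
\[
\ell+\ell'\ge c_\alpha:=((4\varepsilon)^\alpha-\varepsilon^\alpha)^2.
\]
Integrating against the minimum of the two sample laws gives $\E_P\ell+\E_{P'}\ell'\ge c_\alpha/2$. Averaging over the family and summing over $i$, the average risk is at least $kc_\alpha/4$.

Now $c_1=9\varepsilon^2$ gives the first bound. The second follows from $c_{1/2}=\varepsilon$ and $\KL(\m^*\|\hat\m)\ge L_{1/2}$, which is obtained by applying $-\log y\ge2(1-\sqrt y)$ to $y=\hat m_j/m_j^*$.
\end{proof}

\end{document}
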